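# Which residual histories can the generalized Peaceman-Rachford splitting method produce?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared step lengths $d_k=\|w^k-w^{k+1}\|_{\mathcal T}^2$ of the generalized Peaceman-Rachford splitting method (GPRSM) are nonincreasing and summable, and this gives its nonergodic $\mathcal O(1/t)$ rate. We ask which positive sequences actually occur. The answer is expressed by the value $\Lambda(d)$ of an explicit linear program over random partitions of the iteration indices. For relaxation factors with $0<\alpha+\gamma<2$ and positive semidefinite proximal matrices, the squared initial distance to any KKT point is at least a constant times $\Lambda(d)$. Conversely, if $1\le\alpha+\gamma<2$, every finite positive nonincreasing sequence is produced exactly, for a suitable problem and suitable proximal matrices, from a squared distance of at most a constant times $\Lambda(d)$. The constants do not depend on the dimension or the number of iterations. Hence, for these factors, an infinite positive nonincreasing sequence occurs in Hilbert space if and only if $\Lambda(d)<\infty$. All convex summable sequences qualify, but some sequences asymptotic to $k^{-3/2}$ do not.

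**Key Words:** Convex minimization problem; Generalized Peaceman-Rachford splitting method; Iteration complexity; Prescribed convergence curve; Linear programming duality.

## 1 Introduction

This paper concerns the separable convex program

$$\min\{f(x)+g(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1.1}$$

in which $f,g$ are continuous convex functions and $\mathcal X,\mathcal Y$ are nonempty closed convex sets. Standard methods for (1.1) include the alternating direction method of multipliers (ADMM) [1], its generalized version [2], and the Peaceman-Rachford splitting method [3, 4]. Sun and Liu [5] combined the last two. With $q^k=Ax^{k+1}+By^k-b$, their GPRSM reads

$$\begin{cases}
x^{k+1}\in\operatorname{argmin}_{x\in\mathcal X}\{f(x)-\langle\lambda^k,Ax\rangle+\frac\rho2\|Ax+By^k-b\|^2+\frac12\|x-x^k\|_{G_1}^2\},\\
\lambda^{k+\frac12}=\lambda^k-\gamma\rho q^k,\\
y^{k+1}\in\operatorname{argmin}_{y\in\mathcal Y}\{g(y)-\langle\lambda^{k+\frac12},By\rangle+\frac\rho2\|\alpha q^k+B(y-y^k)\|^2+\frac12\|y-y^k\|_{G_2}^2\},\\
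\lambda^{k+1}=\lambda^{k+\frac12}-\rho(\alpha q^k+B(y^{k+1}-y^k)).
\end{cases}\tag{1.2}$$

Here $\rho>0$, $G_1,G_2\succeq0$ and $\theta:=\alpha+\gamma\in(0,2)$. Zhang and Peng [6] measure the iterates $w^k=(x^k,y^k,\lambda^k)$ by a matrix $\mathcal T\succeq0$, whose quadratic form is

$$\|w\|_{\mathcal T}^2=\|x\|_{G_1}^2+\|y\|_{G_2}^2+\frac1{\rho\theta}\|\lambda+\rho By\|^2-2\langle By,\lambda\rangle .\tag{1.3}$$

We call $d_k=\|w^k-w^{k+1}\|_{\mathcal T}^2$, $k\ge0$, the *residual history* of the run. Following the approach of [7, 8], and assuming $G_1\succ0$ or $G_2\succ0$, they show that the history is nonincreasing and summable, and they deduce $d_t=\mathcal O(1/t)$. It is natural to ask whether these two properties describe the history completely. Is every nonincreasing summable sequence a residual history? If not, which ones are?

For GMRES, Greenbaum, Pták and Strakoš [9] proved that any nonincreasing convergence curve is possible. For splitting methods, the sharpest results that we know concern rates or a single iteration. Davis and Yin [10] improved $\mathcal O(1/t)$ to $o(1/t)$ for relaxed Peaceman-Rachford splitting and showed that the exponent is optimal. Gu and Yang [11] found the exact worst-case residual of the proximal point method, and Chen et al. [12] gave lower bounds for the KKT residual of ADMM at a prescribed iteration. Operator interpolation [13] turns the question for a fixed number of steps of an averaged map into a semidefinite program, but it does not say for which sequences that program stays bounded. We are not aware of an earlier description of the attainable histories, even for ADMM.

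We give one in terms of a quantity $\Lambda(d)$, defined in (2.6). Roughly speaking, the indices must split at random into blocks, and the squared path length of each block must be paid for by the relative decrease of $d$ at the start of that block. Put

$$R=\|w^0-w^*\|_{\mathcal T},\qquad \kappa=\min\{1,(2-\theta)/\theta\},$$

where $w^*$ is a KKT point. Our results for positive histories are as follows, with absolute constants $C_1,C_2$.

* Every run satisfies $\Lambda(d)\le C_1R^2/\kappa$ (Theorem 3.1).
* If $1\le\theta<2$, every nonincreasing $d$ with $\Lambda(d)<\infty$ is exactly the history of a run with $R^2\le C_2\Lambda(d)$ (Theorem 3.2). We choose the problem and the proximal matrices. Finite histories are realized in finite dimension and infinite ones in Hilbert space.
* At every iteration $t$ of every run,
$$\sum_{k=0}^t\frac{d_k^{-1}-d_{k-1}^{-1}}{(t-k+1)^2}\ge\frac{\kappa}{4C_1R^2}\qquad(d_{-1}^{-1}:=0).\tag{1.4}$$
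 Up to a constant, the nonergodic rate is the sum of these inequalities over $t$ (Corollary 4.1).

The range $1\le\theta<2$ contains ADMM and the rule $\gamma=(2-\alpha)/2$ used in [6].

Sect. 2 contains the contraction inequalities and the definition of $\Lambda$. Sect. 3 proves necessity and then sufficiency. Sect. 4 derives explicit consequences and explains the restrictions in the converse, and Sect. 5 concludes.

## 2 Preliminaries

The spaces are Euclidean or real Hilbert spaces, all linear maps are bounded, and $G\succ0$ means $G\succeq\epsilon I$ for some $\epsilon>0$. Let $\hat f,\hat g$ be $f,g$ plus the indicator functions of $\mathcal X,\mathcal Y$. We assume throughout that the subproblems in (1.2) have solutions and that there is a KKT point $w^*$, that is,

$$A^\top\lambda^*\in\partial\hat f(x^*),\qquad B^\top\lambda^*\in\partial\hat g(y^*),\qquad Ax^*+By^*=b.$$

With $\zeta^k=\lambda^k+\rho By^k$, the scheme (1.2) is equivalent to

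$$\begin{aligned}
&A^\top(\lambda^k-\rho q^k)-G_1(x^{k+1}-x^k)\in\partial\hat f(x^{k+1}),\\
&B^\top\lambda^{k+1}-G_2(y^{k+1}-y^k)\in\partial\hat g(y^{k+1}),\qquad \zeta^{k+1}=\zeta^k-\rho\theta q^k .
\end{aligned}\tag{2.1}$$

The constant sequence $w^*$ is a run, and so is any shift of a run. We use the auxiliary sequence

$$z_k=\Big(G_1^{1/2}(x^{k+1}-x^*),\ G_2^{1/2}(y^k-y^*),\ (\zeta^{k+1}-\zeta^*)/\sqrt{\rho\theta}\Big),\qquad r_k=z_k-z_{k+1},\quad s_k=\|r_k\|.$$

The next lemma splits the usual contraction estimate [6, 7, 8] into two half steps.

**Lemma 2.1** Let $\delta$ denote the difference between two runs on the same problem. Then

$$\begin{aligned}
\|\delta w^k\|_{\mathcal T}^2-\|\delta z_k\|^2&\ge\|\delta x^{k+1}-\delta x^k\|_{G_1}^2+(2-\theta)\rho\|\delta q^k\|^2,\\
\|\delta z_k\|^2-\|\delta w^{k+1}\|_{\mathcal T}^2&\ge\|\delta y^{k+1}-\delta y^k\|_{G_2}^2 .
\end{aligned}\tag{2.2}$$

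Consequently, every run satisfies $\|z_k\|\le R$, $d_0\le4R^2$, and

$$d_{k+1}\le s_k^2\le d_k,\tag{2.3}$$

$$\|z_{i+1}-z_{j+1}\|^2\le\|z_i-z_j\|^2-\kappa\|r_i-r_j\|^2,\tag{2.4}$$

$$\|z_{k+1}\|^2\le\|z_k\|^2-\kappa s_k^2.\tag{2.5}$$

**Proof** We have $A\delta x^{k+1}=\delta q^k-B\delta y^k$. So (2.1) and the monotonicity of $\partial\hat f$ give

$$2\langle\delta\zeta^k,\delta q^k\rangle-2\langle B\delta y^k,\delta\lambda^k\rangle+\|\delta x^k\|_{G_1}^2-\|\delta x^{k+1}\|_{G_1}^2\ge\|\delta x^{k+1}-\delta x^k\|_{G_1}^2+2\rho\|\delta q^k\|^2 .$$

By (1.3), the left side equals $\|\delta w^k\|_{\mathcal T}^2-\|\delta z_k\|^2+\rho\theta\|\delta q^k\|^2$. This proves the first inequality. Next,

$$\|\delta z_k\|^2-\|\delta w^{k+1}\|_{\mathcal T}^2=\|\delta y^k\|_{G_2}^2-\|\delta y^{k+1}\|_{G_2}^2+2\langle B\delta y^{k+1},\delta\lambda^{k+1}\rangle,$$

and the monotonicity of $\partial\hat g$ gives the second.

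Adding the second inequality at $k$ to the first at $k+1$ yields $\|\delta z_{k+1}\|^2\le\|\delta z_k\|^2-\kappa\|\delta r_k\|^2$. The remaining assertions follow by comparing the run with its shifts and with $w^*$. $\square$

Now let $d=(d_0,\dots,d_{n-1})$ be any positive nonincreasing sequence. Define the relative decreases, and the length of an interval $I$ of indices, by

$$\nu_0=1,\qquad \nu_k=1-\frac{d_k}{d_{k-1}}\quad(k\ge1),\qquad \ell(I)=\sum_{k\in I}\sqrt{d_k}.$$

**Definition 2.1** $\Lambda(d)$ is the least $L$ for which some random partition $P$ of $\{0,\dots,n-1\}$ into intervals, called blocks, satisfies

$$\mathbb E\sum_{I\in P}\ell(I)^2\le L,\qquad \mathbb E\sum_{I\in P,\ \min I=k}\ell(I)^2\le L\nu_k\quad(0\le k<n).\tag{2.6}$$

For an infinite sequence, $\Lambda(d)=\sup_n\Lambda(d_0,\dots,d_{n-1})$.

The partition with a single block shows that $\Lambda$ is finite for finite $n$. Restricting a partition to a prefix only shortens its blocks, so an infinite sequence can be tested with a random partition of all its indices.

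Conditions (2.6) involve only the probabilities $\pi_I=\mathbb P(I\in P)$. By path decomposition of flows, these range over all $\pi_I\ge0$ with $\sum_{I\ni k}\pi_I=1$ for each $k$. Thus $\Lambda(d)$ is the value of a linear program in $L$ and $n(n+1)/2$ further variables. We will use its dual.

**Lemma 2.2** Suppose that, for all $M_0,\dots,M_{n-1}\ge0$,

$$\min_P\sum_{I\in P}(1+M_{\min I})\,\ell(I)^2\le L\Big(1+\sum_kM_k\nu_k\Big).\tag{2.7}$$

Then $\Lambda(d)\le L$.

**Proof** The vectors of left sides in (2.6) form a polytope. If none of them lies below $(L,L\nu_0,\dots,L\nu_{n-1})$, strict separation gives nonnegative weights for which every partition has a strictly larger weighted sum than this vector. By a small perturbation the first weight can be taken positive. Normalizing it to $1$ contradicts (2.7). $\square$

## 3 The residual histories of the GPRSM (1.2)

### 3.1 A necessary condition

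Fix a run with $s_0,\dots,s_{n-1}>0$. Put $\tilde\nu_0=1$ and $\tilde\nu_k=1-s_k^2/s_{k-1}^2$. We call the numbers $t_j=\sum_{k<j}s_k$, $0\le j\le n$, *nodes*.

Let $z(t)$ be the polygon with $z(t_j)=z_j$, parametrized by arc length. On $(t_k,t_{k+1}]$ set $\tau(t)=r_k/s_k$ and $s(t)=s_k$. Then $z'=-\tau$ almost everywhere and $\|z(t)\|\le R$. For $0<a<c\le t_n$ write

$$h=c-a,\qquad\bar\tau=\frac{z(a)-z(c)}h,\qquad U=\frac{\tau(a)-\bar\tau}h,\qquad V=\frac{\bar\tau-\tau(c)}h .$$

The vectors $U$ and $V$ measure the bending of the polygon near $a$ and near $c$. The first lemma says that bending can decrease along the polygon only at the expense of the step length.

**Lemma 3.1** If $c$ is a node, then

$$h^2(\|U\|^2-\|V\|^2)\le\frac8\kappa\sum_{t_k\in[a,c)}\tilde\nu_k .\tag{3.1}$$

**Proof** Let $a\in(t_i,t_{i+1}]$ and $c=t_{j+1}$, and denote the sum by $\sigma=\sum_{k=i+1}^j\tilde\nu_k$. The left side equals $-2\langle\bar\tau,\tau(a)-\tau(c)\rangle$. It is at most $4$, and it vanishes if $i=j$. So we may assume $i<j$ and $\sigma<1/2$. Then $s_j^2\ge(1-\sigma)s_i^2$, and $h\ge(j-i)s_j\ge(j-i)s_i/\sqrt2$.

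Applying (2.4) to consecutive indices and using the Cauchy-Schwarz inequality, we get

$$\|r_i-r_j\|^2\le(j-i)(s_i^2-s_j^2)/\kappa\le\sqrt2\,hs_i\sigma/\kappa .$$

Expanding (2.4) gives $2\langle z_{i+1}-z_{j+1},r_i-r_j\rangle\ge-\|r_i-r_j\|^2$. The vector $h\bar\tau$ is $z_{i+1}-z_{j+1}$ plus a nonnegative multiple of $r_i$, and $\langle r_i,r_i-r_j\rangle\ge0$. Hence

$$2\langle\bar\tau,r_i-r_j\rangle\ge-\sqrt2\,s_i\sigma/\kappa .$$

Finally, $r_i-r_j=s_i(\tau(a)-\tau(c))+(s_i-s_j)\tau(c)$ with $0\le s_i-s_j\le\sigma s_i$. So the left side of (3.1) is at most $(2+\sqrt2/\kappa)\sigma$. $\square$

For the next three lemmas, fix numbers $\tilde M_i\ge0$ and a strictly increasing function $Y$ on the nodes such that

$$Y(0)=0,\qquad Y(t_j)-Y(t_i)\le(1+\tilde M_i)(t_j-t_i)^2\quad(i<j).\tag{3.2}$$

Our aim is to bound $Y(t_n)$. A *piece* is an interval $[a,c]$, with $0<a<c$ and $c$ a node, together with an affine function $\omega\ge0$ on it of slope $2\mu>0$, such that

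$$\int_{t_k}^c\omega\le Y(c)-Y(t_k)\qquad\text{for all nodes }t_k\in[a,c).\tag{3.3}$$

Its *mass* is $m=\int_a^c\omega$, and its *energy* is

$$\mathcal E=h\big(\omega(a)\|U\|^2+\omega(c)\|V\|^2\big).$$

**Lemma 3.2** Every piece satisfies

$$\mathcal E\le\frac8\kappa\sum_{t_k\in[a,c)}\tilde\nu_k\,(1+\tilde M_k-\mu)_+ .\tag{3.4}$$

**Proof** *Step 1: splitting.* Cut $[a,c]$ at a point $t^*$ into a left and a right part, with data $h_1,U_1,V_1$ and $h_2,U_2,V_2$. From $h^2V=\int_a^c(\tau-\tau(c))$ and $h^2U=\int_a^c(\tau(a)-\tau)$ we obtain

$$h^2V=h_1^2V_1+h_1h_2U_2+hh_2V_2,\qquad h^2U=hh_1U_1+h_1h_2V_1+h_2^2U_2 .$$

In each identity the coefficients on the right sum to $h^2$. The convexity of $\|\cdot\|^2$ and the relation $h\,\omega(t^*)=h_2\omega(a)+h_1\omega(c)$ give $\mathcal E\le\mathcal E_1+\mathcal E_2$.

If $t^*$ is a node at which (3.3) is an equality, both parts are pieces. For the left part, subtract this equality from (3.3).

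*Step 2: steepening.* For $\beta\ge\mu$, let $\omega_\beta(t)=2\beta(t-\xi_\beta)_+$ on $[a,c]$, where $\xi_\beta$ is chosen so that the mass remains $m$. Its support is $[a_\beta,c]$ with $a_\beta=\max\{a,c-\sqrt{m/\beta}\}$. Let $\mathcal E(\beta)$ be its energy on this support. In this step, $h,U,V$ refer to $[a_\beta,c]$.

While $a_\beta=a$, the end values of $\omega_\beta$ are $m/h\mp\beta h$. Hence $\mathcal E'(\beta)=-h^2(\|U\|^2-\|V\|^2)$.

Afterwards $h=\sqrt{m/\beta}$ and $\mathcal E=2m\|V\|^2$. Differentiating $V=h^{-2}\int_{c-h}^c(\tau-\tau(c))$ gives $dV/dh=(U-V)/h$ almost everywhere, so

$$\frac{d\mathcal E}{dh}=\frac{4m}h\langle V,U-V\rangle\le\frac{2m}h(\|U\|^2-\|V\|^2),\qquad\frac{d\beta}{dh}=-\frac{2m}{h^3}.$$

Thus $\mathcal E$ is locally Lipschitz, and Lemma 3.1 shows in both cases that, almost everywhere,

$$-\mathcal E'(\beta)\le\frac8\kappa\sum_{t_k\in[a_\beta,c)}\tilde\nu_k .\tag{3.5}$$

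*Step 3: induction* on the number of nodes in $(a,c)$. Let $\mu'\in[\mu,\infty]$ be the infimum of the $\beta\ge\mu$ for which $\omega_\beta$ violates (3.3), with $\mu'=\infty$ if there is none. For $\mu\le\beta<\mu'$ and $t_k\in[a_\beta,c)$,

$$\beta(c-t_k)^2\le\int_{t_k}^c\omega_\beta\le Y(c)-Y(t_k)\le(1+\tilde M_k)(c-t_k)^2 .$$

So the index $k$ contributes to (3.5) only while $\beta\le1+\tilde M_k$.

Suppose $\mu'=\infty$. For large $\beta$ the support lies inside one edge of the polygon, so $\mathcal E(\beta)=0$. Integrating (3.5) gives (3.4).

Suppose $\mu'<\infty$. Some node $t^*$ violates (3.3) along a sequence of values $\beta$ tending to $\mu'$. Then $Y(c)-Y(t^*)<m$, and by continuity $\int_{t^*}^c\omega_{\mu'}=Y(c)-Y(t^*)$. Hence $t^*\in(a_{\mu'},c)$. In particular, this case cannot occur when $(a,c)$ contains no node. Step 1 splits $\omega_{\mu'}$ into two pieces with fewer interior nodes. By induction, $\mathcal E(\mu')$ obeys (3.4) with $\mu'$ in place of $\mu$. Adding the integral of (3.5) over $[\mu,\mu']$ proves (3.4). $\square$

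In the other direction, a polygon confined to a ball must bend or else approach the center. Put $p(t)=\langle z(t),\tau(t)\rangle+s(t)$. By (2.5), $\langle z_{k+1},r_k\rangle\ge-s_k^2/2$ and $\sum s_k^2\le R^2/\kappa$. Since $\langle z,\tau\rangle=-\frac12(\|z\|^2)'$, it follows that

$$p\ge0,\qquad\int_0^{t_n}p\le\frac{3R^2}{2\kappa}.\tag{3.6}$$

**Lemma 3.3** Every piece satisfies

$$\frac m2\le2\mu\int_a^cp+\omega(a)p(a)-\omega(c)p(c)+(R+h)^2\mathcal E .\tag{3.7}$$

**Proof** Let $\bar p$ be the mean of $p$ on $[a,c]$. The mean of $\langle z,\tau\rangle$ is $\frac12\langle z(a)+z(c),\bar\tau\rangle$, and $s$ is nonincreasing. Therefore

$$p(a)-\bar p\ge h\langle z(a),U\rangle+\tfrac h2\|\bar\tau\|^2,\qquad\bar p-p(c)\ge h\langle z(c),V\rangle+\tfrac h2\|\bar\tau\|^2 .$$

Since $\|\bar\tau\|^2\ge1-2h\|U\|$, the first right side is at least

$$\tfrac h2-(R+h)h\|U\|\ge\tfrac h4-(R+h)^2h\|U\|^2 .$$

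The second satisfies the same bound with $V$ in place of $U$. Multiply the two inequalities by $\omega(a)$ and $\omega(c)$ respectively, and add. $\square$

**Lemma 3.4** Under (3.2),

$$Y(t_n)\le\frac{5000R^2}\kappa\Big(1+\sum_k\tilde M_k\tilde\nu_k\Big).$$

**Proof** At nodes $t_j\le6R$ we have $Y(t_j)\le36R^2(1+\tilde M_0)$. Group the other nodes by the windows $(NR,(N+1)R]$, $N\ge6$.

Consider a nonempty group. Let $Y_-$ be the value of $Y$ at the last node before it, and let $Y_-+m_N$ be the value at its last node. Put

$$J_N=((N-5)R,(N+1)R]\cap[0,t_n],\qquad B_N=\sum_{t_k\in J_N}\tilde M_k\tilde\nu_k .$$

We claim that

$$m_N\le4\int_{J_N}p+\frac{784R^2}\kappa B_N .\tag{3.8}$$

*Case 1: $m_N\ge25R^2$.* Set $a=(N-4)R$. Let the node $c$ of the group maximize $(Y(c)-Y_-)/(c-a)^2$, and call the maximum $\mu$. Then $\mu\ge m_N/(25R^2)\ge1$.

Every node $t_k\in[a,c)$ satisfies $Y(t_k)-Y_-\le\mu(t_k-a)^2$, so $\omega(t)=2\mu(t-a)$ defines a piece on $[a,c]$. As $h\ge4R$, we have $\|\bar\tau\|\le1/2$ and $h\|V\|\ge1/2$. Hence $\mathcal E=2\mu h^2\|V\|^2\ge\mu/2$. Lemma 3.2 gives $m_N\le50R^2\mathcal E\le400R^2B_N/\kappa$.

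*Case 2: $m_N<25R^2$.* We construct consecutive pieces with $\mu=1$. Start from the anchor $c_0=-\infty$, with the convention $Y(c_0)=Y_-$. For each node $t>c_0$ of the group, the equation

$$(t-\xi)^2-(c_0-\xi)_+^2=Y(t)-Y(c_0)$$

has a unique solution $\xi<t$, because its left side decreases strictly from $\infty$ to $0$. Let $\xi$ be the smallest of these solutions, attained at the node $c$. Then

$$Y(t)-Y(c_0)\le(t-\xi)^2-(c_0-\xi)_+^2\tag{3.9}$$

for all nodes $t>c_0$ of the group, with equality at $c$.

Consequently, $\omega(t)=2(t-\xi)$ on $[\max\{c_0,\xi\},c]$ is a piece of mass $Y(c)-Y(c_0)$. Indeed, (3.3) follows from (3.9) at the nodes just mentioned. At any other node of this interval it holds because $Y\le Y(c_0)$ there. Take $c$ as the new anchor and repeat until the group is exhausted.

The masses sum to $m_N$. The first $\xi$ exceeds $(N-5)R$, so the pieces lie in $J_N$ and have length at most $6R$. They do not overlap. By (3.9), $Y(t)-Y(c)\le(t-\xi)^2-(c-\xi)^2$ at later nodes of the group, so the successive values of $\xi$ are nondecreasing.

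Thus each piece either starts with $\omega=0$, or starts where the preceding piece ends, with a value of $\omega$ that is no larger. Since $p\ge0$, the boundary terms in (3.7) have a nonpositive sum. Lemmas 3.2 and 3.3 now give

$$\frac{m_N}2\le2\int_{J_N}p+49R^2\cdot\frac8\kappa B_N,$$

which is (3.8).

Each point lies in at most six of the sets $J_N$. Summing (3.8) and using (3.6) and $\tilde\nu_0=1$ proves the lemma. $\square$

**Theorem 3.1** Let $0<\theta<2$ and $G_1,G_2\succeq0$. If $d$ is a positive residual history of (1.2), or a positive initial segment of one, then

$$\Lambda(d)\le C_1\frac{\|w^0-w^*\|_{\mathcal T}^2}\kappa\tag{3.10}$$

for every KKT point $w^*$, with $C_1=1.1\times10^5$.

**Proof** It suffices to treat $d=(d_0,\dots,d_{n-1})$ and to verify (2.7). Given $M_k\ge0$, let $F_j$ be the minimum on the left of (2.7) over partitions of $\{0,\dots,j-1\}$, with $F_0=0$. Removing the last index lowers the cost, so $F_j$ is strictly increasing. Appending a block shows that

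$$F_j-F_i\le(1+M_i)\,\ell(\{i,\dots,j-1\})^2 .$$

In particular $F_1\le4R^2(1+M_0)$, which settles the case $n=1$.

For $n\ge2$, apply the preceding lemmas to $z_0,\dots,z_{n-1}$, whose steps are positive by (2.3). Set $Y(t_j)=(F_{j+1}-F_1)/9$ and

$$\tilde M_i=\begin{cases}M_{i+1},&\nu_{i+1}>3/4,\\ \min\{M_i,M_{i+1}\},&\nu_{i+1}\le3/4.\end{cases}$$

By (2.3), $\ell(\{i+1,\dots,j\})\le t_j-t_i$. If $\nu_{i+1}\le3/4$, then $\sqrt{d_i}\le2\sqrt{d_{i+1}}$, so also $\ell(\{i,\dots,j\})\le3(t_j-t_i)$. Together with $F_{j+1}-F_{i+1}\le F_{j+1}-F_i$, these bounds give (3.2).

Again by (2.3), $\tilde\nu_i\le\min\{1,\nu_i+\nu_{i+1}\}$. Hence $\tilde M_i\tilde\nu_i\le M_i\nu_i+\frac43M_{i+1}\nu_{i+1}$. Lemma 3.4 yields

$$F_n\le\Big(4+9\cdot5000\cdot\frac73\Big)\frac{R^2}\kappa\Big(1+\sum_kM_k\nu_k\Big),$$

and Lemma 2.2 completes the proof. $\square$

### 3.2 Construction of a run with a prescribed history

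We first attach a polygon to each partition, and then take an orthogonal sum of these polygons.

Let $H$ be the space of real functions in $L^2(\mathbb R)$ whose Fourier transform is supported in $[-1,1]$. Differentiation $S$ is skew-adjoint on $H$, with $\|S\|\le1$. Let $W_a\phi=\phi(\cdot-a)$. If $X$ is a standard exponential random variable, then $(I+hS)^{-1}=\mathbb E\,W_{hX}$ for $h>0$, since both sides have the Fourier multiplier $(1+\mathrm ih\xi)^{-1}$. Define

$$\psi(t)=c_\psi\int_{|t|}^\infty u^{-3}\sin^4(u/4)\,du,$$

with $c_\psi>0$ chosen so that $\|S\psi\|=1$. This function is integrable, even, and nonincreasing on $[0,\infty)$. Its derivative is square integrable and entire of exponential type $1$, so $\psi\in H$.

The function $a\mapsto\langle W_aS\psi,S\psi\rangle$ is continuous, tends to $0$ at infinity, and is less than $1$ for $a\ne0$. Its supremum over $a\ge\pi/2$ is therefore $1-3\varepsilon$ for an absolute constant $\varepsilon\in(0,1/3]$.

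**Lemma 3.5** Let $h_1,\dots,h_N>0$ satisfy $\sum h_m^2\le\varepsilon^2$. Put $Z_0=\psi$, $Z_m=(I+h_mS)^{-1}Z_{m-1}$ and $v_m=SZ_m$, so that $Z_{m-1}=Z_m+h_mv_m$. Then, for $1\le m\le l\le N$,

(I) $0\le\|v_{m-1}\|^2-\|v_m\|^2\le h_m^2$ and $1-\varepsilon^2\le\|v_m\|^2\le1$;

(II) $\langle Z_m-Z_l,v_m\rangle\ge0$;

(III) $\langle v_m,v_l\rangle\le\|v_l\|^2$.

**Proof** (I) follows from the orthogonal decomposition $v_{m-1}=v_m+h_mSv_m$.

(II) The function $\chi(a)=\langle W_aZ_m,Z_m\rangle$ is the convolution of $\psi*\psi$ with $m$ centered Laplace densities. Convolution preserves the class of nonnegative integrable even functions that are nonincreasing on $[0,\infty)$ (Wintner [14]). So $\chi'(a)=\langle W_aZ_m,v_m\rangle\le0$ for $a\ge0$. Now $Z_l=\mathbb E\,W_TZ_m$ for a random variable $T\ge0$, which gives $\langle Z_l,v_m\rangle\le0$. Also $\langle Z_m,v_m\rangle=0$.

(III) Put $a_m=\sum_{j\le m}h_j$. Suppose first that $a_l-a_m\le\pi/2$. On the Fourier side, $\hat v_m=\hat v_l\prod_{m<j\le l}(1+\mathrm ih_j\xi)$. For $|\xi|\le1$, the angles $\phi_j=\arctan(h_j|\xi|)$ sum to at most $\pi/2$. The real part of the product is therefore $\cos(\sum\phi_j)/\prod\cos\phi_j\le1$, and (III) follows.

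Suppose next that $a_l-a_m>\pi/2$. We have $v_m=\mathbb E\,W_{T_m}v_0$, where $T_m$ has mean $a_m$ and variance at most $\varepsilon^2$. Since $\|S\|\le1$, this gives $\|v_m-W_{a_m}v_0\|\le\varepsilon$, and likewise for $l$. Hence

$$\langle v_m,v_l\rangle\le1-3\varepsilon+2\varepsilon\le1-\varepsilon^2\le\|v_l\|^2.\qquad\square$$

**Lemma 3.6** Let $d$ be a finite or infinite positive nonincreasing sequence with $\Lambda=\Lambda(d)<\infty$, and let $C_2=4\|\psi\|^2/\varepsilon^2$. There are vectors $z_k$ in a Hilbert space, with differences $r_k=z_k-z_{k+1}$, such that $\|z_0\|^2\le C_2\Lambda$, $\|r_k\|^2=d_k$, and

$$\langle z_{i+1}-z_{j+1},r_i-r_j\rangle\ge0,\qquad\langle z_{k+1},r_k\rangle\ge0 .\tag{3.11}$$

If $d$ has $n$ terms, the vectors can be taken in $\mathbb R^{n+1}$.

**Proof** Let $d$ be finite. Condition an optimal random partition on the event $\sum_I\ell(I)^2\le2\Lambda$, which has probability at least $1/2$ by Markov's inequality. The conditioned partition satisfies (2.6) with $L=2\Lambda$. Put $\Gamma^2=4\Lambda/\varepsilon^2$ and consider the box of vectors $\eta$ with

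$$\sqrt{d_k}\le\Gamma\eta_k\le\sqrt{2d_k}.$$

For $P=(I_1,\dots,I_N)$, set $h_m=\sum_{k\in I_m}\eta_k$. Then $h_m^2\le2\ell(I_m)^2/\Gamma^2$ and $\sum h_m^2\le\varepsilon^2$, so Lemma 3.5 applies. Let $m(k)$ be the number of the block containing $k$, and put $e_k(\eta)=\mathbb E\|v_{m(k)}\|^2\in[\frac12,1]$. By (I) and (2.6),

$$e_{k-1}-e_k\le\varepsilon^2\nu_k\le\nu_ke_k .$$

The map $\eta\mapsto\big(\Gamma^{-1}\sqrt{d_k/e_k(\eta)}\big)_k$ is continuous and sends the box into itself. By Brouwer's theorem it has a fixed point, which we now use. This $\eta$ is nonincreasing, because

$$\frac{\eta_k^2}{\eta_{k-1}^2}=(1-\nu_k)\frac{e_{k-1}}{e_k}\le1-\nu_k^2 .$$

For each $P$, define $z_0^P=\psi$, $r_k^P=\eta_kv_{m(k)}$ and $z_{k+1}^P=z_k^P-r_k^P$. Then $z_{k+1}^P=Z_{m(k)}+p_kv_{m(k)}$ with $0\le p_k\le h_{m(k)}$. Hence $\langle z_{k+1}^P,r_k^P\rangle\ge0$.

Let $i<j$, $m=m(i)$, $l=m(j)$ and $D=z_{i+1}^P-z_{j+1}^P$. We write

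$$\langle D,r_i^P-r_j^P\rangle=(\eta_i-\eta_j)\langle D,v_m\rangle+\eta_j\langle D,v_m-v_l\rangle .$$

If $m=l$, then $D$ is a nonnegative multiple of $v_m$, and the sum is nonnegative. If $m<l$, then $z_{j+1}^P$ lies on the segment $[Z_{l-1},Z_l]$, so (II) gives $\langle D,v_m\rangle\ge0$. The skew-adjointness of $S$, (I) and (III) give

$$\langle D,v_m-v_l\rangle=p_i\langle v_m,v_m-v_l\rangle+p_j\langle v_l,v_l-v_m\rangle\ge0 .$$

Thus every $z^P$ satisfies (3.11). So does the orthogonal sum $z_k=\big(\Gamma\sqrt{\mathbb P(P)}\,z_k^P\big)_P$. Moreover, $\|r_k\|^2=\Gamma^2\eta_k^2e_k=d_k$ and $\|z_0\|^2=C_2\Lambda$. The vectors $z_0,\dots,z_n$ span at most $n+1$ dimensions.

For infinite $d$, apply this construction to every prefix. By (3.11), $\|z_k\|\le\|z_0\|$, so the Gram matrices have uniformly bounded entries. A diagonal subsequence converges entrywise to a positive semidefinite kernel, which is the Gram matrix of a sequence in $\ell^2$. All the required relations pass to the limit. $\square$

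It remains to turn these vectors into a run of (1.2). For this we use the Fitzpatrick function [15] and the idea, familiar from [16], that a monotone relation can be read off from a convex function on the product space. The resulting runs are instances of Spingarn's method of partial inverses [17] when $\theta=1$.

**Theorem 3.2** Fix $\alpha,\gamma$ and $\rho>0$ with $1\le\theta<2$. Let $d$ be a positive nonincreasing sequence with $\Lambda(d)<\infty$. There are a problem (1.1), a KKT point $w^*$ and a starting point with

$$\|w^0-w^*\|_{\mathcal T}^2\le C_2\Lambda(d),$$

such that all subproblems have unique solutions and $\|w^k-w^{k+1}\|_{\mathcal T}^2=d_k$ for every index $k$ of $d$. One can take $B=I$ and either

(a) $G_1=G_2=0$; or

(b) $G_1\succeq0$ singular and $G_2=I$, as permitted in [6].

If $d$ has $n$ terms, the variables have dimension at most $2n+2$, and in case (a) $f$ is polyhedral. If $d$ is infinite, the variables lie in Hilbert spaces.

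**Proof** Let $\{(a_i,c_i)\}$ be a bounded monotone subset of $E\times E$ containing $(0,0)$, where $E$ is a Hilbert space. Its Fitzpatrick function

$$\varphi(a,c)=\sup_i\{\langle a,c_i\rangle+\langle a_i,c\rangle-\langle a_i,c_i\rangle\}$$

is convex and Lipschitz. At $(a_k,c_k)$, the $i$th term equals $\langle a_k,c_k\rangle-\langle a_k-a_i,c_k-c_i\rangle$, so the $k$th term is maximal. Hence

$$(c_k,a_k)\in\partial\varphi(a_k,c_k),\qquad0\in\partial\varphi(0,0).\tag{3.12}$$

Take $z_k\in E$ from Lemma 3.6, multiplied by a positive constant specified below. In both cases let $\mathcal X=E\times E$, $g=0$, $b=0$ and $B=I$.

(a) Put $\bar z_k=z_k-r_k/\theta=z_{k+1}+(1-1/\theta)r_k$. By (3.11) and $\theta\ge1$, the pairs $(\bar z_k,r_k/\theta)$ together with $(0,0)$ form a monotone set. Let $\varphi$ be its Fitzpatrick function, and choose

$$f(x_1,x_2)=\rho\,\varphi(-x_1,x_2),\qquad A=I,\qquad\mathcal Y=E\times\{0\}.$$

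Set $x^0=0$ and

$$x^{k+1}=(-\bar z_k,r_k/\theta),\qquad y^k=(z_k,0),\qquad\lambda^k=(0,\rho z_k).$$

Then $q^k=(r_k,r_k)/\theta$ and $\zeta^k=\rho(z_k,z_k)$. By (3.12),

$$\lambda^k-\rho q^k=\rho(-r_k/\theta,\bar z_k)\in\partial f(x^{k+1}).$$

Also $\lambda^{k+1}\perp\mathcal Y$, so (2.1) holds. By (1.3), $\|w^0\|_{\mathcal T}^2=\frac{2\rho}\theta\|z_0\|^2$ and $\|w^k-w^{k+1}\|_{\mathcal T}^2=\frac{2\rho}\theta\|r_k\|^2$. We take the scaling constant $\sqrt{\theta/(2\rho)}$.

(b) Let $\varphi$ be the Fitzpatrick function of the pairs $(z_{k+1},r_k)$ together with $(0,0)$, and put $\sigma=\sqrt{\rho\theta}$. Choose $\mathcal Y=\{0\}\subset E$, $A(x_1,x_2)=x_2$, $G_1(x_1,x_2)=(x_1,0)$, $G_2=I$ and

$$f(x_1,x_2)=\varphi(x_1,\sigma x_2)+\tfrac12\rho(\theta-1)\|x_2\|^2 .$$

Set $x^0=(z_0,0)$, $x^{k+1}=(z_{k+1},r_k/\sigma)$, $y^k=0$ and $\lambda^k=\sigma z_k$. The first inclusion in (2.1) becomes

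$$\big(r_k,\ \sigma z_{k+1}+\sigma(1-1/\theta)r_k\big)\in\partial f(x^{k+1}),$$

which follows from (3.12). The other two relations are immediate. Here $\|w^0\|_{\mathcal T}^2=2\|z_0\|^2$ and $\|w^k-w^{k+1}\|_{\mathcal T}^2=2\|r_k\|^2$, and we take the scaling constant $1/\sqrt2$.

In both cases $w^*=0$ is a KKT point by (3.12), and the subproblems are strongly convex. $\square$

Theorems 3.1 and 3.2 together answer the question of Sect. 1.

**Theorem 3.3** Fix $\alpha,\gamma$ and $\rho>0$ with $1\le\theta<2$.

(I) For a finite positive nonincreasing sequence $d$, let $R_{\min}(d)$ be the infimum of $\|w^0-w^*\|_{\mathcal T}$ over all finite-dimensional problems, matrices $G_1,G_2\succeq0$, KKT points, and runs whose history begins with $d$. Then

$$C_1^{-1}\kappa\,\Lambda(d)\le R_{\min}(d)^2\le C_2\,\Lambda(d).$$

(II) An infinite positive sequence is a residual history of (1.2), for some Hilbert space problem with a KKT point and some $G_1,G_2\succeq0$, if and only if it is nonincreasing and $\Lambda(d)<\infty$.

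Both statements remain true if we require $G_1=G_2=0$. They also remain true if we require that $G_1\succ0$ or $G_2\succ0$.

## 4 Consequences and examples

We call a sequence *attainable* if it satisfies the equivalent conditions of Theorem 3.3 (II). We write $\Delta_k=d_k^{-1}-d_{k-1}^{-1}=\nu_k/d_k$, with $d_{-1}^{-1}=0$.

### 4.1 A local form of the nonergodic rate

**Corollary 4.1** Every positive nonincreasing sequence with $\Lambda=\Lambda(d)<\infty$ satisfies

$$K_t:=\sum_{k=0}^t\frac{\Delta_k}{(t-k+1)^2}\ge\frac1{4\Lambda}\qquad\text{for all }t.\tag{4.1}$$

In particular, (1.4) holds for every run with $0<\theta<2$, $G_1,G_2\succeq0$ and $d_t>0$.

**Proof** Take an optimal random partition of $\{0,\dots,t\}$, and let $a$ be the least index with $d_a\le2d_t$. If the last block starts at $k\ge a$, its squared length is at least $(t-k+1)^2d_k/2$. By (2.6), it starts there with probability at most $2\Lambda\Delta_k/(t-k+1)^2$. These probabilities sum to at most $2\Lambda K_t$.

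If $a\ge1$, the first condition in (2.6) shows that the last block starts before $a$ with probability at most $\Lambda/((t-a+1)^2d_t)$. This is also at most $2\Lambda K_t$, since $\sum_{k=a}^t\Delta_k\ge1/(2d_t)$. Hence $1\le4\Lambda K_t$. $\square$

We have $\sum_{t\le T}K_t\le\pi^2/(6d_T)$. So (4.1) implies $d_T\le2\pi^2\Lambda/(3(T+1))$, which is the nonergodic rate up to a constant. That rate says that $1/d_k$ grows at least linearly on average since the start. Inequality (4.1) says that it must also have grown recently, at every iteration.

### 4.2 Attainable and unattainable histories

**Corollary 4.2** Let $d$ be an infinite positive nonincreasing sequence with $\Sigma=\sum d_k<\infty$.

(I) If $\sum\sqrt{d_k}<\infty$, then $d$ is attainable.

(II) If $d$ is convex, then $d$ is attainable and $\Sigma\le\Lambda(d)\le2\Sigma$.

(III) For every $\delta\in(0,1]$ there is an attainable $d'$ with $d_k\le d_k'\le(1+\delta)d_k$, $d_k'/d_k\to1$ and $\Lambda(d')\le4\Sigma/\delta$.

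**Proof** For (I), use a single block. In general $\sum_I\ell(I)^2\ge\Sigma$, and the partition into singletons gives

$$\Sigma\le\Lambda(d)\le\max\Big\{\Sigma,\ \sup_{k\ge1}1/\Delta_k\Big\}.\tag{4.2}$$

For (II), put $\epsilon=d_{k-1}-d_k$. Convexity and summability give $\epsilon>0$ and $\Sigma\ge\sum_{i\ge0}(d_{k-1}-i\epsilon)_+\ge d_{k-1}^2/(2\epsilon)$. Hence $1/\Delta_k\le2\Sigma$.

For (III), set $d_k'=d_k\big(1+\delta\Sigma^{-1}\sum_{i\ge k}d_i\big)$. Its relative decrease at $k\ge1$ is at least $\delta d_{k-1}/(2\Sigma)$, while $d_k'\le2d_k$. Now apply (4.2) to $d'$. $\square$

By (III), monotonicity and summability are the only restrictions on the asymptotic size of a positive history. The additional restrictions concern its fine structure, such as how long it can stay constant.

**Corollary 4.3** Let $1<p<2$, $0<q<1$ and $m_j=\lceil2^{jq}\rceil$. Define $d_k=(k+1)^{-p}$, except that

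$$d_k=(2^j+1)^{-p}\qquad\text{for }2^j\le k<2^j+m_j,\quad j\ge1 .$$

This sequence is nonincreasing, summable and asymptotic to $k^{-p}$. It is attainable if and only if $q\le p-1$.

**Proof** For large $j$ and $\frac342^j<k\le2^j$, we have $\Delta_k\asymp2^{j(p-1)}$. On the rest of the plateau, $\Delta_k=0$.

Take $t=2^j+m_j-1$. The indices $k>\frac342^j$ contribute $\mathcal O(2^{j(p-1)}/m_j)$ to $K_t$. The earlier indices contribute $\mathcal O(4^{-j}/d_t)=\mathcal O(2^{j(p-2)})$. If $q>p-1$, both contributions tend to $0$, and (4.1) gives $\Lambda(d)=\infty$.

Now let $q\le p-1$. Use one initial block that ends at the end of a sufficiently late plateau. For each later $j$, use the block $\{2^j-i,\dots,2^j+m_j-1\}$, with $i$ uniformly distributed on $\{0,\dots,m_j-1\}$. Make all other indices singletons.

A singleton $k$ has $\Delta_k\ge1$, so it costs $d_k\le\nu_k$. The expected cost of a long block starting at $k$ is $\mathcal O(m_jd_k)=\mathcal O(m_j/\Delta_k)\,\nu_k=\mathcal O(\nu_k)$. The total cost is finite, because $2q<p$ implies $\sum_jm_j^22^{-jp}<\infty$. Hence $\Lambda(d)<\infty$. $\square$

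### 4.3 The restrictions in Theorem 3.2

The condition $\theta\ge1$ is needed in case (a). If $G_1=G_2=0$, the proof of Lemma 2.1 gives (2.4) with $(2-\theta)/\theta$ in place of $\kappa$. For $\theta<1$, this and the inequality $\|r_k-r_{k+1}\|\ge s_k-s_{k+1}$ imply $s_{k+1}\ge(1-\theta)s_k$. By (2.3), $d_{k+2}\ge(1-\theta)^4d_{k+1}$. This excludes $d_k=1/k!$, although $\Lambda$ is finite for that sequence.

The proximal matrices also cannot be prescribed arbitrarily.

**Proposition 4.1** Let $0<\theta<2$, $G_1\succ0$ and $G_2\succ0$. If a residual history satisfies $d_{2j}=d_{2j+1}$ for all $j\ge0$, then $\sum_kk\,d_k<\infty$.

**Proof** Write $\dot x^k=x^{k+1}-x^k$, and similarly for the other variables. For even $k$, apply (2.2) to the run and its shift. Both right sides must vanish, so

$$\dot x^{k+1}=\dot x^k,\qquad\dot y^{k+1}=\dot y^k,\qquad A\dot x^{k+1}+B\dot y^k=q^{k+1}-q^k=0.$$

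Thus $Ax^k+By^k-b$ is independent of $k$. It equals $q^k-A\dot x^k$, which tends to $0$ by (2.2) applied to the run and $w^*$. Hence $Ax^k+By^k=b$ for all $k$, and

$$q^k=-B\dot y^k,\qquad\dot\lambda^k=\rho(\theta-1)B\dot y^k .$$

Let $u=(x,y)$, $\Phi(u)=f(x)+g(y)$ and $Q=\operatorname{diag}(G_1,\ G_2+(2-\theta)\rho B^\top B)$. Then (1.3) gives $d_k=\|\dot u^k\|_Q^2$. The two inclusions in (2.1) give, for every feasible $u$,

$$\Phi(u)-\Phi(u^{k+1})\ge\langle Q(u^k-u^{k+1}),u-u^{k+1}\rangle .$$

So the run is a proximal point sequence for $\Phi$ on the feasible set, and we can argue as in [18]. The choice $u=u^k$ gives $d_k\le\Phi(u^k)-\Phi(u^{k+1})$ for $k\ge1$. The choice $u=u^*$ gives

$$\Phi(u^{k+1})-\Phi(u^*)\le\tfrac12\big(\|u^k-u^*\|_Q^2-\|u^{k+1}-u^*\|_Q^2\big).$$

Therefore $\sum_{k\ge1}k\,d_k\le\sum_{k\ge1}(\Phi(u^k)-\Phi(u^*))<\infty$. $\square$

For example, $d_{2j}=d_{2j+1}=(j+1)^{-3/2}$ is attainable, as the partition into pairs shows. By Proposition 4.1, it cannot occur when both proximal matrices are positive definite.

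## 5 Conclusions

Monotonicity and summability do not describe the residual histories of the GPRSM completely. For $0<\alpha+\gamma<2$, every positive history also satisfies the bound (3.10), and hence the local inequality (1.4). For $1\le\alpha+\gamma<2$, with the problem and the proximal matrices free, no further condition is needed. In that range $\Lambda(d)$ determines the least squared initial distance of a finite history up to constant factors, and its finiteness characterizes the infinite positive histories in Hilbert space. We have not tried to optimize the constants. The exact description remains open for $\alpha+\gamma<1$, for two positive definite proximal matrices, and for infinite histories in a fixed finite dimension.
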